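# Tight approximation thresholds for bottleneck generalized matching beyond matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blocking and matching split a population into groups of similar units, each rich enough to support a statistical comparison. When "rich enough" means spanning a matroid, the largest block diameter can be approximated within a factor of 2. For an arbitrary monotone requirement, an older argument gives a factor of 4. We show that this gap is real and identify what causes it.

More formally, a *rule* is an upward-closed family of sets of treatments. Given a metric space whose points carry treatments, we seek a partition of minimum maximum diameter in which every part satisfies the rule.

Our main result is that the factor 4 is optimal for rules given by a membership oracle, unless NP ⊆ BPP. It yields a dichotomy for every class of rules that contains the cardinality rules and is closed under a gluing operation extending the matroid 2-sum. Either the class consists of matroids and its optimal ratio is 2, or its optimal ratio is 4. We also show that every fixed rule admits a 3-approximation. Starting from any non-matroid rule, cardinality rules and 2-sums alone generate a fixed rule for which 3 is optimal unless P = NP.

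## 1 Introduction

Experimenters compare treatments within blocks of similar units, so that differences in outcome cannot be blamed on differences between the units. A block is useful only if it contains enough units of the right kinds. The requirement may be a minimum size or a quota for each treatment. It may also ask for representatives of overlapping groups, or for a complete replicate of one of several concurrent experiments. All these requirements are *monotone*: adding units to an acceptable block keeps it acceptable.

Higgins, Sävje and Sekhon [10] proposed minimizing the largest block diameter subject to a minimum size. They gave a 4-approximation and proved that any ratio below 2 is NP-hard. The same authors extended the 4-approximation to treatment quotas, a problem known as *bottleneck generalized matching* [14]. The argument behind the factor 4 needs only monotonicity. Mestre and Stier Moses [13] then obtained the optimal ratio 2, both for quotas and whenever each block must span a matroid.

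This leaves two questions. Is the factor 4 an artifact for general requirements, as it was for quotas? And are matroids the limit of the factor 2, or only of the known proof? We prove three results.

- **Arbitrary rules (Theorem 1).** If the requirement is given by a membership oracle, no randomized polynomial time algorithm achieves ratio $4-\epsilon$ unless NP ⊆ BPP.
- **Fixed rules (Theorem 2).** Every fixed rule admits ratio 3. For some fixed rule, given by a read-once formula, ratio $3-\epsilon$ is NP-hard.
- **A dichotomy (Theorem 3).** Consider a class of rules that contains the cardinality rules and is closed under the gluing operation of Section 5. In the oracle model, and assuming NP ⊄ BPP, its optimal ratio is 2 if all its rules are matroids, and 4 otherwise.

The dichotomy concerns classes, and its naive analogue for single rules is false. Theorem 4 gives a 2-approximation for a family that includes non-matroid rules.

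### 1.1 Related work

The algorithm of [13] builds on the $r$-gather algorithm of Aggarwal *et al.* [1]. Monotone requirements are a special case of *mergeable* constraints, which have been studied for $k$-median and $k$-means [3] and for the sum of diameters [8]. We have not found a published lower bound above 2 for the maximum diameter under monotone requirements.

Hiding a random planted set from an oracle is a standard technique; see, for example, Svitkina and Fleischer [16]. Dobzinski and Vondrák [4] relate such arguments to computational hardness. In our reduction the planted sets depend on an NP witness that the reduction does not know, and the point is that the oracle can be simulated without it. The computational hardness comes from Feige and Kilian [7].

Extracting a small gadget from a failed exchange axiom follows Feder's work on fanout [5]. The dichotomy is in the spirit of the maximality theorem of Gul and Stacchetti for gross substitutes [9]. The upper bounds in Theorems 1 and 2 are elementary; our contribution there is the lower bounds.

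## 2 Formal problem definition and notation

A *rule* on a finite set $E$ of treatments is a nonempty family $\mathcal F\subseteq 2^E$ that is closed under taking supersets. Its *width* is the largest size of an inclusion-minimal member. We use three special kinds of rules.

- A *matroid rule* consists of the spanning sets of a matroid on $E$.
- A *cardinality rule* is a matroid rule of the form $\{X\subseteq E: |X|\ge b\}$, where $0\le b\le |E|$.
- A *read-once rule* is defined by a formula over $\wedge$ and $\vee$ in which each treatment appears exactly once.

An instance consists of a finite metric space $(V,d)$ of *units*, a rule $\mathcal F$, and a labeling $\tau:V\to E$. A set $M\subseteq V$ is *feasible* if $\tau(M)\in\mathcal F$. We assume that $V$ is feasible and that the empty set is not. The goal is a partition $\mathcal M$ of $V$ into feasible *blocks* that minimizes

$$cost(\mathcal M)=\max_{M\in\mathcal M}\ \max_{u,v\in M} d(u,v).$$

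We write opt for the optimal cost. Taking $E=V$ and $\tau$ the identity captures every monotone requirement, including those of [10, 13, 14].

Unless the rule is fixed, it is given by a membership oracle, and running time is measured in $|V|+|E|$. For a matroid rule this is an independence oracle for the dual matroid, so the 2-approximation of [13] applies. A randomized approximation algorithm must succeed with probability at least $2/3$.

As in [13], we describe a $\rho$-approximation through a routine with a parameter $g$. The routine either fails or returns a feasible partition of cost at most $\rho g$, and it does not fail when $g\ge \mathrm{opt}$. Trying every distance as $g$ gives the algorithm.

## 3 Arbitrary monotone rules

This section determines the optimal ratio for the general problem.

**Theorem 1.** *Bottleneck generalized matching with a membership oracle has a polynomial time 4-approximation. Unless NP ⊆ BPP, it has no randomized polynomial time $(4-\epsilon)$-approximation for any $\epsilon>0$. For every fixed $\gamma>0$, the lower bound holds even for rules of width at most $|V|^\gamma$.*

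The upper bound is the argument of [10, 14]. Fail if some ball of radius $g$ is infeasible. This cannot happen for $g\ge\mathrm{opt}$, since each ball contains the optimal block of its center. Otherwise, take a maximal family of disjoint balls of radius $g$. Every remaining unit is within $2g$ of a chosen center and joins its ball. The cost is at most $4g$.

For the lower bound we use the following result. It is the gap between small chromatic number and small independence number, stated for the complement graph.

**Fact 1** (Feige and Kilian [7]; see also [17]). *Unless NP ⊆ BPP, no bounded-error randomized polynomial time algorithm distinguishes between these two kinds of $n$-vertex graph $K$:*

- *YES: the vertices can be partitioned into at most $n^{1/20}$ cliques.*
- *NO: every clique has at most $n^{1/20}$ vertices.*

We build a rule with two kinds of feasible sets. The *public* ones are easy to recognize, but few of them can be disjoint. The *hidden* ones are defined only in the YES case, where they form a partition of cost 1. An efficient algorithm almost never detects a hidden set, so to beat ratio 4 it must reach cost 3 with public sets. We show that in the NO case this is impossible.

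### 3.1 Description of the reduction

Let $K$ have $n$ vertices. Choose a prime $q$ with $n^{1/20}\le q\le 2n^{1/20}$, and fix an integer $D\ge\max(150,\,23/\gamma)$. All asymptotics are for $n\to\infty$.

**Anchors and layers.** The *anchors* are the polynomials over $\mathbb F_q$ of degree less than $D$. There are $N=q^D$ of them. The *layers* are the $q^2$ pairs $c=(x,y)\in\mathbb F_q^2$. The *shift* of an anchor $w$ in layer $c=(x,y)$ is $\sigma_c(w)=w(x)$.

Each layer splits the anchors into $q$ shift classes of size $N/q$. Two distinct anchors have the same shift in fewer than $Dq$ layers.

**Links.** For every layer $c$ and every vertex $p$ of $K$, partition the anchors into $N/q$ sets, each containing one anchor from every shift class of $c$. Choose these partitions uniformly and independently.

Each part $S$ gives a *link* $(c,p,S)$, which is said to lie *at* every anchor in $S$. Thus there is exactly one link at each anchor for each pair $(c,p)$.

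**The metric.** The units $V$ are the anchors and the links. Define a graph $G$ on $V$ with the following edges:

- An anchor is adjacent to all links at it.
- Two links $(c,p,S)$ and $(c',p',S')$ are adjacent if $S\cap S'\neq\emptyset$ and either $c\ne c'$ or $pp'$ is an edge of $K$.

Let $d(u,v)=\min(\mathrm{dist}_G(u,v),4)$. Set $E=V$ and let $\tau$ be the identity.

**The public rule.** A set $X$ *holds* layer $c$ at $w$ if it contains all $n$ links of that layer at $w$. It *supports* $w$ if it holds more than two thirds of the layers at $w$. The rule $\mathcal F_0$ consists of the sets that support some anchor.

**The hidden rule.** This rule is used only in the analysis of the YES case. Partition $K$ into cliques $C_a$, $a\in\mathbb F_q$, some possibly empty. Draw independent uniform values $\theta_c\in\mathbb F_q$, one per layer. For each anchor $w$ put

$$B_w=\{w\}\cup\{(c,p,S): w\in S,\ p\in C_{\sigma_c(w)+\theta_c}\}.$$

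Let $\mathcal F_\theta$ consist of $\mathcal F_0$ and all supersets of the sets $B_w$.

### 3.2 Correctness of the reduction

**Lemma 1.** *In the YES case, the instance with rule $\mathcal F_\theta$ has $\mathrm{opt}\le1$. Moreover, for every fixed $X\subseteq V$,*

$$\Pr_\theta[X\in\mathcal F_\theta\setminus\mathcal F_0]\le Ne^{-q/3}.$$

*Proof.* The links of $B_w$ all lie at $w$, and those in a common layer come from a clique of $K$. Hence $B_w$ is a clique of $G$. The anchors of a link take each shift in its layer exactly once, so every link belongs to exactly one $B_w$. The sets $B_w$ therefore form a feasible partition of cost at most 1.

Now let $X\notin\mathcal F_0$ and fix $w$. In each of at least $q^2/3$ layers, choose a link at $w$ that is missing from $X$. The link chosen in layer $c$ lies in $B_w$ for exactly one value of $\theta_c$. By independence,

$$\Pr[B_w\subseteq X]\le(1-1/q)^{q^2/3}\le e^{-q/3}.$$

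A union bound over $w$ finishes the proof. □

The next lemma shows that public blocks are scarce.

**Lemma 2.** *With probability $1-o(1)$ over the links, every family of disjoint members of $\mathcal F_0$ has at most $12qN/\sqrt n$ sets.*

*Proof.* Put $t=2N/\sqrt n$. We first establish the following property.

(∗) For every layer $c$ and all sets $A,B$ of at least $t$ anchors each, contained in two different shift classes of $c$, some link of layer $c$ meets both $A$ and $B$.

Each vertex $p$ of $K$ induces an independent uniform bijection between the two classes. This bijection maps no element of $A$ into $B$ with probability at most

$$(1-q|B|/N)^{|A|}\le e^{-t^2/N}=e^{-4N/n}.$$

All $n$ bijections do so with probability at most $e^{-4N}$. There are at most $q^24^N$ choices of $(c,A,B)$, so (∗) holds with probability $1-o(1)$.

Assume (∗), and take disjoint members of $\mathcal F_0$. Choose one supported anchor for each. These anchors are distinct, because two disjoint sets cannot both hold more than half of the layers at one anchor. Let $U$ be the set of chosen anchors, and suppose that $|U|>6qt$.

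Let $U_c$ consist of those $w\in U$ whose own set holds layer $c$ at $w$. Then $\sum_c|U_c|\ge\frac23q^2|U|$. By disjointness, no link of layer $c$ lies at two members of $U_c$. So by (∗), at most one shift class contains $t$ or more members of $U_c$.

Let $U'_c$ be the largest intersection of $U_c$ with a shift class of $c$. Then $|U'_c|\ge|U_c|-qt$, and so $\sum_c|U'_c|\ge\frac12q^2|U|$. We apply the Cauchy–Schwarz inequality and then count pairs of anchors with equal shifts:

$$\tfrac14q^2|U|^2\le\sum_c|U'_c|^2\le q^2|U|+Dq|U|^2.$$

Thus $1/4\le1/|U|+D/q$, which is false for large $n$. Hence $|U|\le6qt=12qN/\sqrt n$. □

It remains to show that, in the NO case, so few blocks cannot cover the anchors. Let $I$ be the bipartite incidence graph of anchors and links. Call an anchor *tame* if the vertices within distance 6 of it in $I$ induce a tree.

**Lemma 3.** *With probability $1-o(1)$, at least $N/2$ anchors are tame. In the NO case, a set of diameter at most 3 that contains a tame anchor contains at most $q^4$ anchors.*

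*Proof.* Explore $I$ to depth 6 from a fixed anchor, revealing the other anchors of each link one at a time. An anchor lies on $q^2n$ links, so it leads to at most $q^3n\le q^{23}$ others. The exploration therefore meets at most $q^{70}$ anchors.

Each revealed anchor is uniform among the anchors of a given shift class that have not yet been placed in the relevant partition. There are at least $q^{149}-q^{70}$ such anchors. The probability of ever revealing an anchor already seen is thus at most $q^{140}/(q^{149}-q^{70})=o(1)$. If this never happens, the starting anchor is tame. Markov's inequality gives the first claim.

For the second claim, let $A$ be the set of anchors in the given set, and let $w_0\in A$ be tame. Let $T$ be the tree within distance 6 of $w_0$.

Anchors are never adjacent in $G$. So two anchors $w,w'\in A$ either share a link or are joined in $I$ by a walk $w,\ell,u,\ell',w'$ whose links $\ell,\ell'$ are adjacent in $G$. In particular, all of $A$ is within distance 4 of $w_0$ in $I$. All these walks therefore lie in $T$, and $A$ has diameter at most 4 in $T$.

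If this diameter is at most 2, the anchors of $A$ lie on one link, and $|A|\le q$. Otherwise, let $u$ be the midpoint of a path of length 4 in $T$ between two anchors of $A$. Then $u$ is an anchor, and every member of $A$ is within distance 2 of it.

Each anchor of $A\setminus\{u\}$ hangs from a unique link at $u$. If two anchors hang from different links, the path through $u$ is their only walk of length at most 4 in $T$. Those two links must then be adjacent in $G$.

The links used at $u$ thus form a clique of $G$. In each layer they correspond to a clique of $K$, so there are at most $q$ per layer and at most $q^3$ in total. Hence $|A|\le1+q^3(q-1)\le q^4$. □

*Proof of Theorem 1.* Suppose that $\mathcal A$ is a randomized polynomial time $(4-\epsilon)$-approximation. Given $K$, build the instance and run $\mathcal A$ with the rule $\mathcal F_0$. Accept if it returns a partition of cost at most 3 into members of $\mathcal F_0$.

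Consider the YES case. Fix the links and the coins of $\mathcal A$. The sets queried and the blocks returned in this run are polynomially many, and they do not depend on $\theta$. By Lemma 1, with probability $1-o(1)$ over $\theta$, none of them lies in $\mathcal F_\theta\setminus\mathcal F_0$. In that event the run with $\mathcal F_\theta$ is identical, and its output is feasible for one rule exactly when it is feasible for the other.

With the rule $\mathcal F_\theta$, the algorithm returns a feasible partition of cost below 4 with probability at least $2/3$. Distances are integers, so this cost is at most 3. We therefore accept with probability at least $2/3-o(1)$.

Consider the NO case, and assume the conclusions of Lemmas 2 and 3. An accepted partition must cover all tame anchors, so

$$\frac N2\le\frac{12qN}{\sqrt n}\cdot q^4=O(Nn^{-1/4}).$$

This is false for large $n$, so we accept with probability $o(1)$. Our procedure thus distinguishes the two cases of Fact 1. □

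### 3.3 Time complexity and width

The instance has $N+qnN=n^{O(D)}$ units, and membership in $\mathcal F_0$ can be tested in polynomial time. The reduction never computes the cliques $C_a$ or the rule $\mathcal F_\theta$. Both rules have width at most $q^2n+1\le q^{23}\le|V|^\gamma$, which gives the last assertion of Theorem 1.

## 4 Fixed rules

When the width is bounded, feasible sets can no longer be hidden, and the optimal ratio drops to 3.

**Theorem 2.** *Rules of width $k$ admit a 3-approximation in time $|V|^{O(k)}$. There is a fixed read-once rule for which a $(3-\epsilon)$-approximation is NP-hard for every $\epsilon>0$.*

For the upper bound, enumerate the feasible sets with at most $k$ units and diameter at most $g$. Choose a maximal disjoint family of them. Attach every remaining unit to a chosen set within distance $g$, and fail if there is none. The cost is at most $3g$.

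If $g\ge\mathrm{opt}$, every optimal block contains an enumerated set. By maximality the block meets a chosen set, so the routine does not fail.

The lower bound has two steps. We first show that it is hard to give even a small fraction of the vertices of a graph disjoint feasible sets of incident edges. A product construction then stops neighboring vertices from pooling their edges.

### 4.1 Serving the vertices of a graph

Consider a multigraph that may also have *half-edges*, which have a single endpoint. The word "edge" covers both kinds, and each edge carries a treatment. A vertex set $U$ can be *served* under a rule if there are disjoint feasible edge sets $S_v$, $v\in U$, with every edge of $S_v$ incident to $v$.

**Lemma 4.** *There are a constant $\Delta$ and a fixed read-once rule $R$, which requires a distinguished treatment $*$, such that the following problem is NP-hard. The input is a triangle-free multigraph $\Gamma$ of maximum degree at most $\Delta$. Treatment $*$ appears on exactly one half-edge at each vertex, and nowhere else. One must distinguish whether all vertices can be served or at most one tenth of them can.*

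*Proof.* We use three standard facts.

1. For some $\delta>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates a $\delta$ fraction of the clauses. This holds when each clause has three distinct variables and each variable occurs five times [6].
2. For some constant $m$, we can list in polynomial time a family $\mathcal P$ of $m$-tuples of clauses with two properties. Each clause occurs in a bounded number of tuples. For any clause sets $A_1,\dots,A_m$ of density at most $1-\delta$, at most $1/20$ of the tuples lie in $A_1\times\dots\times A_m$. The walks in a constant-degree expander form such a family [2, 11].
3. There is a fixed triangle-free graph $H$ with an edge between any two vertex sets, disjoint or not, of density at least $3^{-m}/20$. This follows from the expander mixing lemma [11], applied to a non-bipartite Ramanujan graph of large degree and girth [12].

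The vertex set of $\Gamma$ is $\mathcal P\times V(H)$. For each position $j$ and variable $x$, join $(P,h)$ to $(P',h')$ by a *$(j,x)$-edge* whenever $hh'\in E(H)$, the clause $P_j$ contains $x$, and the clause $P'_j$ contains $\neg x$. The degrees are bounded, and $\Gamma$ is triangle-free because $H$ is.

Choose a coloring $\alpha$ of the variables that is injective on every clause. Choose a proper edge coloring $\beta$ of $\Gamma$. Both can be found greedily, with palettes that do not depend on the formula. A $(j,x)$-edge $e$ gets treatment $(j,\alpha(x),\beta(e))$.

Next consider each vertex $(P,h)$, position $j$, and variable $x$ of $P_j$. Add half-edges, also called $(j,x)$-edges, so that this vertex has exactly one edge of treatment $(j,\alpha(x),b)$ for every edge color $b$. Finally add the half-edges of treatment $*$. The rule is

$$R=*\ \wedge\ \bigwedge_{j}\ \bigvee_{a}\ \bigwedge_{b}\ (j,a,b).$$

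A set of edges at $(P,h)$ satisfies $R$ exactly when it contains the half-edge $*$ and, for each $j$, all the $(j,x)$-edges at that vertex for some variable $x$ of $P_j$.

Suppose that the formula has a satisfying assignment. Give each full edge to the endpoint whose literal is true, and each half-edge to its own vertex. This serves every vertex.

Suppose instead that every assignment violates a $\delta$ fraction of the clauses, and let $U$ be served. Each $(P,h)\in U$ selects, for every $j$, a literal of $P_j$ all of whose edges it received.

Call $P$ *heavy* if $(P,h)\in U$ for at least $1/20$ of the vertices $h$. For heavy $P$, fix the most frequent of the $3^m$ possible selections. The set $Y_P\subseteq V(H)$ making this selection has density at least $3^{-m}/20$.

Two heavy tuples $P,P'$ cannot select opposite literals in the same position. Otherwise an edge of $H$ between $Y_P$ and $Y_{P'}$ would yield an edge of $\Gamma$ received by both of its endpoints. So for each $j$, one assignment satisfies $P_j$ for all heavy $P$.

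By the second fact, at most $1/20$ of the tuples are heavy. Hence $U$ has density at most $1/20+1/20$. □

### 4.2 Description of the reduction

Let $\Gamma$ be as in Lemma 4, with vertex set $Z$. Color $Z$ by a map $\psi$, using a fixed palette, so that distinct vertices within distance 2 have different colors.

On $Z\times Z$, place a copy of $\Gamma$ in every row $\{r\}\times Z$ and every column $Z\times\{c\}$. The resulting graph is triangle-free. An edge of treatment $t$ gets treatment $(\mathrm{row},\psi(r),t)$ in row $r$, and treatment $(\mathrm{col},\psi(c),t)$ in column $c$.

The units are the edges of this graph. Two distinct units have distance 1 if they share an endpoint. Otherwise they have distance 2 if they have adjacent endpoints, and distance 3 if not. This is the line graph metric truncated at 3. The rule is

$$\Big(\bigvee_i R^{\mathrm{row},i}\Big)\wedge\Big(\bigvee_i R^{\mathrm{col},i}\Big),$$

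where $i$ ranges over the palette and each term is a copy of $R$ on the indicated treatments. This rule is fixed and read-once.

### 4.3 Correctness

Suppose that all vertices of $\Gamma$ can be served. Serve them in every row and column, and give each leftover edge to one of its endpoints. The edges given to each vertex of $Z\times Z$ form a feasible block, so $\mathrm{opt}\le1$.

Suppose now that at most one tenth of $\Gamma$ can be served, and that some feasible partition has cost at most 2. Let $z_v$ be the row half-edge $*$ at $v$. If $z_u$ and $z_v$ share a block, then $u$ and $v$ are adjacent. There are no triangles, so at least $|Z|^2/2$ blocks contain some $z_v$.

Let $M$ be a block containing $z_v$, where $v=(r,c)$. We claim that $M$ contains a set satisfying a copy of $R$ whose edges all meet one vertex.

Every edge of $M$ has an endpoint equal or adjacent to $v$. So a row edge of $M$ either lies in row $r$, or meets $(r',c)$ for some neighbor $r'$ of $r$. The block satisfies some $R^{\mathrm{row},i}$, and $\psi$ is injective on $r$ and its neighbors. If $i\ne\psi(r)$, the row edges of color $i$ in $M$ all meet a single vertex $(r',c)$, and the claim holds. The same argument applies to columns.

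In the remaining case, the edges of $M$ in row $r$ satisfy a copy of $R$, and so do those in column $c$. Suppose that each of these two sets has an edge avoiding $v$. Every endpoint of the first edge differs in both coordinates from every endpoint of the second. The two edges are then at distance 3, a contradiction. So one of the two sets lies entirely at $v$, which proves the claim.

Each of our blocks therefore serves a vertex in its row or in its column. No two blocks serve the same vertex in the same direction, since both would need the same half-edge $*$. The rows and columns together admit at most $|Z|^2/5$ such blocks, contradicting the lower bound $|Z|^2/2$. Hence $\mathrm{opt}=3$, and Theorem 2 follows. □

## 5 A dichotomy for classes of rules

We now show that, among classes that can be composed, only matroids escape these lower bounds.

Let $\mathcal F_1$ and $\mathcal F_2$ be rules on $E_1$ and $E_2$, and let $P=E_1\cap E_2$. Their *gluing along $P$* is a rule on $(E_1\cup E_2)\setminus P$. It contains $X$ if $P$ can be partitioned into $P_1$ and $P_2$ so that

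$$(X\cap E_1)\cup P_1\in\mathcal F_1\quad\text{and}\quad(X\cap E_2)\cup P_2\in\mathcal F_2.$$

In words, a block must meet both requirements, helped by a stock $P$ of allowances that can each be spent on one of them. We glue only when the result is nonempty. Gluing along no elements is the direct sum, and gluing along one element is the 2-sum.

A class of rules is *closed* if it contains all cardinality rules and is closed under renaming treatments and under gluing. It is *weakly closed* if the same holds with gluing restricted to $|P|\le1$.

The matroid rules form a closed class. Indeed, $X$ belongs to the gluing of two matroid rules exactly when $X\cup P$ contains disjoint bases of the two matroids. Since the gluing is nonempty, this says that $X$ spans their matroid union after $P$ is contracted [15].

**Theorem 3.** *Let $\mathcal C$ be a closed class of rules, accessed through membership oracles, and assume NP ⊄ BPP. Exactly one of the following holds.*

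1. *Every rule in $\mathcal C$ is a matroid rule, and the optimal polynomial time approximation ratio for $\mathcal C$ is 2.*
2. *The class $\mathcal C$ contains every rule, and the optimal ratio is 4.*

*Moreover, every weakly closed class containing a non-matroid rule contains a fixed rule whose optimal ratio is 3, assuming only P ≠ NP.*

### 5.1 Generating rules from a non-matroid

**Lemma 5.** *A weakly closed class containing a non-matroid rule contains every read-once rule.*

*Proof.* Let $\mathcal F$ be a non-matroid rule in the class. The complements of its members form a downward-closed family $\mathcal I$. By duality, $\mathcal I$ is not the family of independent sets of a matroid.

The local form of the exchange axiom [15, Theorem 39.1] then gives $I,J\in\mathcal I$ with $I\setminus J=\{a\}$ and $J\setminus I=\{b,c\}$, such that $I+b,\,I+c\notin\mathcal I$. Let $C$ be the complement of $I\cup J$. Then

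$$C+a,\ C+b+c\in\mathcal F\qquad\text{and}\qquad C+b,\ C+c\notin\mathcal F.$$

Gluing along $e$ with the rule "at least 0 of $\{e\}$" makes $e$ permanently present. Gluing with "at least 1 of $\{e\}$" makes it permanently absent. Make the elements of $C$ present and those of $I\cap J$ absent. The result is the rule $a\vee(b\wedge c)$. The class also contains the cardinality rule $a\vee b\vee c$.

Now glue any rule along $a$ with $a\vee\varphi$, where $\varphi$ is $b\wedge c$ or $b\vee c$ on fresh treatments. The allowance $a$ is available to the first rule exactly when $\varphi$ holds. So this gluing substitutes $\varphi$ for $a$. Starting from a single required treatment, such substitutions produce every read-once formula. □

**Lemma 6.** *A closed class containing every read-once rule contains every rule.*

*Proof.* Let $\mathcal F$ be a rule on $E$ with minimal members $A_1,\dots,A_s$. If $\emptyset\in\mathcal F$, it is a cardinality rule. Otherwise, make a copy $e_i$ of $e$ for each $i$ with $e\in A_i$, and let $P_e$ be the set of copies of $e$.

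Start from the read-once rule $\bigvee_i\bigwedge_{e\in A_i}e_i$. For each $e\in E$, glue along $P_e$ with the cardinality rule "at least $|P_e|$ of $P_e+e$".

If $e$ is absent, this cardinality rule consumes all copies of $e$. If $e$ is present, it can release any one copy. So all copies in the $i$-th conjunction can be released exactly when $A_i$ is present. The resulting rule is $\mathcal F$. □

This construction may be exponentially long. That is harmless, because it serves only to show that a rule belongs to the class. The algorithm sees the rule through its oracle.

*Proof of Theorem 3.* If all rules in $\mathcal C$ are matroid rules, the algorithm of [13] gives ratio 2. No smaller ratio is possible, because cardinality rules already express threshold blocking [10].

Otherwise, Lemmas 5 and 6 show that $\mathcal C$ contains every rule, and Theorem 1 applies. The last assertion follows from Lemma 5 and Theorem 2. □

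### 5.2 Non-matroid rules with a 2-approximation

Some closure assumption is needed in Theorem 3. The next result covers non-matroid rules such as $a\vee(b\wedge c)$, as well as the requirement that a block fully replicate at least one of several experiments with disjoint treatments.

**Theorem 4.** *Let $E$ be partitioned into given nonempty sets $E_0,E_1,\dots,E_s$, and let $\mathcal F_0$ be a matroid rule on $E_0$. Consider the rule that accepts $X$ if $X\cap E_0\in\mathcal F_0$, or if $E_i\subseteq X$ for some $i\ge1$. This rule admits a polynomial time 2-approximation.*

*Proof.* Fix $g$ and $i\ge1$. A *replicate* is a set of diameter at most $g$ consisting of one unit of each treatment in $E_i$. We maintain a set $S$ of units with treatments in $E_i$ that meets every replicate. Initially, $S$ consists of all units of one treatment.

For each $e\in E_i$, try to match the members of $S$ whose treatment is not $e$ to distinct units of treatment $e$ outside $S$, each within distance $g$ of its partner. If this fails, Hall's theorem gives a subset $S'$ whose set $Y$ of possible partners is smaller than $S'$. Replace $S$ by $(S\setminus S')\cup Y$.

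Any replicate meeting $S'$ has its unit of treatment $e$ in $Y$ or in $S\setminus S'$. So the new set still meets every replicate. Since $|S|$ decreases, eventually all the matchings exist. Declare the members of $S$ to be centers. Together with their partners they form disjoint feasible sets, each within distance $g$ of its center.

Do this for every $i\ge1$, and let $V'$ be the set of units farther than $g$ from all centers. Choose as further centers a maximal subset of $V'$ with pairwise distances greater than $g$.

If $g\ge\mathrm{opt}$, the new centers lie in distinct optimal blocks. These blocks contain no replicate, since a replicate contains an earlier center. They therefore satisfy $\mathcal F_0$. As in [13], matroid intersection finds disjoint bases for the new centers, each within distance $g$ of its center. We fail if it does not.

These bases use only treatments in $E_0$, so they avoid the earlier sets. Assign every remaining unit to a center within distance $g$. Each block lies in a ball of radius $g$, so the cost is at most $2g$. □

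## 6 Conclusion

Under standard complexity assumptions, the optimal ratio for bottleneck generalized matching is 2 for matroid rules, 3 for the hardest fixed rules, and 4 for arbitrary rules given by an oracle. Among closed classes only the ratios 2 and 4 occur, and the matroids are the largest closed class with ratio 2.

Three questions remain open. We do not know whether the lower bound of 4 holds for rules given by explicit circuits. We do not know whether closure under direct sums alone forces a ratio above 2 for non-matroids. Finally, we have not classified the individual rules with ratio 2, although Theorem 4 shows that they extend beyond matroids.
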